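# A Classification of Minor-Monotone Parameters for Tractable Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Korhonen and Parviainen showed that an optimal Bayesian network can be found in polynomial time when its moralised graph must have bounded vertex cover number. They asked for a classification of graph parameters by the complexity of learning. We give one for minor-monotone parameters. We introduce the *fusion number*, which is zero on forests and never exceeds the vertex cover number or the feedback edge number, and we show that learning takes polynomial time for every fixed bound on it. We then prove that learning is NP-hard in every minor-closed class on which the minimum of the fusion number and the dissociation number is unbounded. Unless P = NP, this minimum is therefore the most general tractable minor-monotone parameter. For the parameters that stay bounded under disjoint union and edge addition, we list all tractable cases up to equivalence.

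## 1 Introduction

A *Bayesian network* describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. In score-based *structure learning*, each possible parent set of each node has a score, and we look for a DAG of maximum total score. This problem is NP-hard [1], and so is *inference* in the resulting network [3]. It is therefore natural to search only among networks with a simple moralised graph.

Bounded tree-width is enough for fast inference, but the right restriction for learning is less clear. Optimal forests can be found in polynomial time [2, 5], while paths [18], polytrees [4] and networks of tree-width 2 [15] are NP-hard to learn. Korhonen and Parviainen [16] found a second tractable family, the networks of bounded vertex cover number; see also [13]. They noted that it is incomparable with trees, and they proposed to classify graph parameters by the complexity of learning.

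The most extensive answer so far is due to Grüttemeier and Komusiewicz [12]. They extended tractability to the *dissociation number*, the number of vertex deletions needed to reach maximum degree 1. They proved NP-hardness for maximum degree 2 and for components of size 3. For the feedback edge number they proved W[1]-hardness and left open whether every fixed bound admits a polynomial-time algorithm. These results treat one parameter at a time, so they do not tell us which tractable families remain to be found.

### 1.1 Structure Learning with Minor-Monotone Parameters

We consider all parameters that do not increase under taking minors. The central one turns out to be the following. Let $G/X$ be the simple graph obtained from $G$ by fusing the vertex set $X$ into one vertex, and let $\mathrm{fe}$ denote the feedback edge number. The *fusion number* of $G$ is

$$\varphi(G)=\min_{X\subseteq V(G)}\bigl(|X|+\mathrm{fe}(G/X)\bigr).$$

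**Results: a common generalisation of trees and vertex covers.** An optimal network of fusion number at most $k$ can be found in time $|I|^{O(k)}$, where $|I|$ is the input size (Theorem 5). Such networks have tree-width at most $k+1$, so inference is tractable as well. The same algorithm handles the feedback edge number, which answers the question of [12].

**Results: the limit of tractability.** Learning is NP-hard in every minor-closed class that contains one of two families: all disjoint unions of triangles, or all windmills together with disjoint three-vertex paths (Theorem 10). In every other minor-closed class, each graph has small fusion number or small dissociation number. This determines exactly which minor-closed classes lie inside a tractable one. For classes that exclude a forest, we determine the complexity of the class itself (Theorem 13). For example, learning is NP-hard for feedback vertex number 1, for path-width 1 and for tree-depth 2.

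**Results: the list of tractable parameters.** Call a parameter *stable* if it stays bounded when we take the disjoint union of two graphs or add an edge. Tree-width, path-width, tree-depth, genus, and the vertex cover, feedback vertex and feedback edge numbers are all stable. Up to equivalence, the tractable stable minor-monotone parameters are those that bound the dissociation number, together with one chain $\varphi_1,\varphi_2,\ldots,\varphi_\infty$ running from the feedback edge number to the fusion number (Theorem 14).

**Related work.** Gaspers et al. [11] learn polytrees that are close to branchings by guessing a few arcs and applying matroid intersection. The last step of our algorithm follows their idea, but we must also find the long undirected cycles of the network. Theorem 6 extends the matching approach of [12].

Morelle, Sau and Thilikos [19] study how many vertices must be identified to obtain a forest. They show that the obstructions are disjoint triangles, windmills and long cycles. The fusion number relaxes their parameter by tolerating long cycles, and Lemma 12 is the analogue of their theorem.

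Our use of many copies of a critical graph is in the spirit of Lewis and Yannakakis [17]. Some other individual classes are treated in [14]. A different line of work restricts the graph of candidate arcs in the input [10, 20].

## 2 Preliminaries

**Graphs.** We write $G+H$ for the disjoint union, $mG$ for $m$ disjoint copies of $G$, and $P_3$ for the path on three vertices. The graph $\mathrm{cone}(G)$ is $G$ with a new vertex adjacent to all others. The *windmill* $W_m=\mathrm{cone}(mK_2)$ consists of $m$ triangles sharing a vertex.

The *feedback edge number* $\mathrm{fe}(G)$ is the least number of edges whose deletion leaves a forest. It equals $|E(G)|-|V(G)|$ plus the number of components. Contracting an edge and merging parallel edges lowers it by the number of common neighbours of the two ends.

We denote the vertex cover number by $\tau$ and the dissociation number by $\delta$. Deleting a maximal family of disjoint copies of $P_3$ leaves maximum degree at most 1. Hence $\delta(G)>3m$ implies that $G$ contains $(m+1)P_3$.

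**Structure learning.** An instance $I$ consists of a node set $N$ and, for each $v\in N$, a list of *allowed* parent sets $S$ with integer scores $f_v(S)$ written in binary. The empty set is always allowed. A DAG $A$ with allowed parent sets $A_v$ has score $f(A)=\sum_v f_v(A_v)$. Its *moralised graph* $M_A$ is obtained by making each set $\{v\}\cup A_v$ a clique.

For a fixed graph class $\mathcal C$, the problem $\mathrm{Learn}(\mathcal C)$ asks for a DAG of maximum score with $M_A\in\mathcal C$, if there is one. NP-hardness refers to the decision version.

**Parameters.** A *parameter* $p$ assigns a non-negative integer to every graph. We write $\mathrm{Learn}(p\le k)$ for the problem of the class $\{G:p(G)\le k\}$. We call $p$ *tractable* if this problem is solvable in polynomial time for every fixed $k$.

Two parameters are *equivalent* if they are bounded on the same classes. A parameter is *stable* if, whenever it is bounded on a class, it is also bounded on the disjoint unions of two members and on the graphs obtained from a member by adding one edge.

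**Fusion numbers.** Let $j\in\{1,2,\ldots,\infty\}$, and set $G/\emptyset=G$. Given $X$, call a vertex outside $X$ *thick* if it has more than $j$ neighbours in $X$. Let $\varphi_j(G)$ be the minimum of $|X|+\mathrm{fe}(G/X)$ over the sets $X$ with no thick vertices. Thus $\varphi_\infty=\varphi$. For arbitrary $X$, put

$$\psi_j(G,X)=|X|+\mathrm{fe}(G/X)+\#\{\text{thick vertices}\}.$$

**Lemma 1.** *We have $\varphi_j(G)=\min_X\psi_j(G,X)$, and $\varphi_j$ is minor-monotone and stable. Moreover, $\mathrm{tw}(G)-1\le\varphi(G)\le\min\{\tau(G),\mathrm{fe}(G)\}$.*

*Proof.* Let $x$ be the fused vertex. Moving a thick vertex $w$ into $X$ contracts the edge $xw$ of $G/X$. Every newly thick vertex is a common neighbour of $x$ and $w$, so it is paid for by the decrease in $\mathrm{fe}$. Hence $\psi_j$ does not increase, and repeating the move proves the first claim.

Deletions do not increase $\psi_j$, and neither do contractions inside $X$. When we contract an edge between $X$ and $w\notin X$, we keep the new vertex in $X$, and newly thick vertices are paid for as above. Contracting an edge outside $X$ increases the number of thick vertices only if both ends have neighbours in $X$. The increase is then one, and $\mathrm{fe}(G/X)$ drops by at least one. Thus $\varphi_j$ is minor-monotone. It is stable because $\psi_j$ is additive over disjoint unions and grows by at most 2 when an edge is added.

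Finally, $G-X$ is a subgraph of $G/X$, so $\mathrm{tw}(G)\le |X|+\mathrm{fe}(G/X)+1$. The upper bounds follow by taking $X$ to be a vertex cover or the empty set. $\square$

## 3 Complexity Results

### 3.1 Polynomial-time Algorithms

Fix $j$ and $k$; we may assume $k\le |N|$. We first remove ties. If the lists have $\ell$ entries in total, number them from $0$ and replace the score $s$ of entry $i$ by $2^\ell s+2^i$. Different sets of entries now have different total scores, and an optimum for the new scores is an optimum for the old ones.

Let $A$ be the optimal DAG with $\varphi_j(M_A)\le k$. Let $X$ be a set with no thick vertices that witnesses this bound, and put $b=k-|X|$. For any DAG $A'$ on $N$, write $G_{A'}=M_{A'}/X$. We will show that $O(k)$ guesses determine all cycles of $G_A$, however long they are.

Call a parent set *light* if it has at most one element or is contained in $X$. Let $Y$ consist of $X$ and the nodes whose parent set in $A$ is not light. Let $L_0$ consist of $Y$ and the parents of the nodes of $Y$.

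**Lemma 2.** *We have $|L_0|\le 3k$.*

*Proof.* Each $v\in Y\setminus X$ forms a triangle of $G_A$ with a parent $u\notin X$ and the image of another parent. List these triangles in a topological order of the nodes $v$. The edge $uv$ lies in no earlier triangle, so each triangle raises the feedback edge number. Hence $|Y|\le |X|+b=k$.

Now add the images of the cliques $\{v\}\cup A_v$, for $v\in Y$, one at a time. A clique with $r$ new vertices raises the feedback edge number by at least $r-2$. The images therefore cover at most $2k+b$ vertices, and $|L_0|\le |X|+2k+b=3k$. $\square$

We call $X$, $Y$ and the parent sets of the nodes of $Y$ the *frame*. Suppose that all nodes outside $Y$ have light parent sets. Then a node outside $X$ obtains its neighbours in $X$ only from the cliques of the frame and from its own parent set. We therefore *prune* the list of each $v\notin Y$, keeping the light sets that do not make $v$ thick. The empty set is kept.

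A DAG $A'$ is *admissible* if it agrees with the frame, uses the pruned lists, and satisfies $\mathrm{fe}(G_{A'})\le b$. Every admissible DAG has $\varphi_j(M_{A'})\le k$, so $A$ is the best admissible DAG.

In a DAG $A'$ that follows the frame and the pruned lists, a node $w\notin Y$ with a non-empty parent set contributes a single edge $e_w$ to $G_{A'}$. This edge joins $w$ to the image of its parent set. If $w$ or its parent lies outside $L_0$, then no other node contributes the same edge.

Let the *core* $Q$ consist of $L_0$ and all its ancestors in $A$.

**Lemma 3.** *There is a set $L$ with $L_0\subseteq L\subseteq Q$ and $|L|\le 9k$ such that:*

(a) *$Q\setminus L$ is partitioned into the non-empty interiors of directed paths of $A$, called links. Each link runs from $L\setminus X$ to $L\setminus Y$. Each interior node has exactly one parent, and exactly one child in $Q$.*

(b) *Call a link closed if none of its edges is a bridge of $G_A$. If $w\notin L$ has a parent and is not interior to a closed link, then $e_w$ is a bridge.*

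*Proof.* Add to $L_0$ each node of $Q\setminus L_0$ that has at least two children in $Q$ or whose parent set is a possibly empty subset of $X$. Call the result $L$.

The set $Q\setminus L_0$ induces a forest of out-trees. Attach to each of its nodes its children in $L_0$ as new leaves. A node of $L_0$ has at most one parent outside $L_0$, so the resulting forest has at most $|L_0|$ leaves. The nodes of $L\setminus L_0$ are roots or branching nodes of this forest, so $|L|\le 3|L_0|$. Each node of $Q\setminus L$ has one child in $Q$ and one parent, and that parent is outside $X$. This gives (a).

We can build $G_A$ from its part on $Q$ by adding the other nodes in topological order, each with at most one edge. These edges are bridges. Interior nodes of links have degree 2 in the part on $Q$, so either all edges of a link are bridges or none is. This gives (b). $\square$

Let $U=N\setminus L$. An *assignment* on a set $V\subseteq N\setminus Y$ selects a parent set from the pruned list of each node of $V$, so that no directed cycle lies inside $V$. Its score is the sum of the selected scores. The arcs inside $V$ form a forest of out-trees, and only the root of a tree can have parents outside $V$.

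For distinct $u\in L\setminus X$ and $v\in L\setminus Y$, a *$(u,v)$-route* is an assignment on $U\cup\{v\}$ in which the root of the tree containing $v$ has parent set $\{u\}$. Let $P(u,v)$ be the path from $u$ to $v$ in the best route.

This path can be computed in polynomial time. Form a digraph on $U\cup\{u,v\}$ as follows. If $w\in U\cup\{v\}$ has the parent set $\{w'\}$ on its list and $w'\in U\cup\{u,v\}$, add an arc $w'w$. For every other set on the list of a node $w\in U$, add a separate arc $vw$. Routes correspond to spanning arborescences rooted at $u$, so Edmonds' algorithm [5] finds the best one.

Routes ignore the bound $b$ and all directed cycles through $L\setminus\{v\}$. The key lemma shows that they nevertheless determine the closed links. Its proof exchanges parent sets three times. The second exchange is a form of the known exchange property of branchings [21].

**Lemma 4.** *A closed link of $A$ from $u$ to $v$ is equal to $P(u,v)$.*

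*Proof.* Put $V_1=U\cup\{v\}$. The restriction of $A$ to $V_1$ is a $(u,v)$-route; let $B$ be the best such route. Let $C$ be the best assignment on $V_1$ in which $v$ has no parents.

*First exchange: removing the link.* Let $R_1$ consist of $v$, the interior of the link, and the nodes reachable from the interior in $A$ through nodes outside $Q$. In $A$, the children of nodes of $R_1\setminus\{v\}$ lie in $R_1$, and the parents of nodes of $R_1$ lie in $R_1\cup\{u\}$. Swap the parent sets of $A$ and $C$ on $R_1$. This turns $A$ into $A'$ and $C$ into $B'$, with

$$f(A')+f(B')=f(A)+f(C).\tag{1}$$

In $B'$, no arc enters $R_1$ from $V_1\setminus R_1$. Hence $B'$ is a route, and it contains the link. In $A'$, no arc leaves $R_1\setminus\{v\}$, so $A'$ is a DAG.

To obtain $G_{A'}$ from $G_A$, we delete the non-bridge $e_v$, delete $R_1\setminus\{v\}$, and add these nodes back with at most one edge each. Thus $\mathrm{fe}(G_{A'})\le b-1$.

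Let $D$ consist of $v$ and its descendants in $A'$. A path from $v$ to $u$ in $A'$ would also be a path in $A$, so $u\notin D$.

*Second exchange: finding a way into $D$.* Put $V_2=V_1\cap D$, and let $E$ be the best assignment on $V_2$ in which $v$ has no parents. Let $R_2$ be the union of the trees of $E$ whose root is $v$ or has a parent in $D$. Such a parent is outside $V_1$. Since parent sets are light, the whole parent set of that root is then outside $V_1$. So in $E$, no node of $R_2$ has a parent in $V_1\setminus R_2$.

It follows that using $E$ on $R_2$ and $B$ on $V_1\setminus R_2$ gives an assignment in which $v$ has no parents. Its score is at most $f(C)$. Let $B^*$ use $B$ on $R_2$ and $E$ on $V_2\setminus R_2$. This is an assignment on $V_2$, because it has no arc from $R_2$ to $V_2\setminus R_2$. The scores of these two assignments sum to $f(B)+f(E)$, so

$$f(B^*)-f(E)\ge f(B)-f(C).\tag{2}$$

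Let $R_3$ be the tree of $B^*$ containing $v$, and let $t$ be its root. We claim that $t$ has no parent in $D$. Following parents from $v$, we move backwards along $P(u,v)$ until we leave $R_2$. If the next node is outside $D$, the claim holds. Otherwise it is not $u$, so it lies in $V_2\setminus R_2$. From there we follow a tree of $E$ whose root has no parent in $D$.

*Third exchange: reattaching $v$.* Swap the parent sets of $A'$ and $B^*$ on $R_3$. This turns $A'$ into $A''$ and $B^*$ into $E'$. In $E'$, the node $v$ has no parents, and no arc leads from $R_3$ to $V_2\setminus R_3$. So $E'$ is an assignment with $f(E')\le f(E)$. By (2),

$$f(A'')-f(A')=f(B^*)-f(E')\ge f(B)-f(C).\tag{3}$$

We check that $A''$ is admissible. Each of the sets $N\setminus D$, $R_3$ and $D\setminus R_3$ induces an acyclic subgraph, and all arcs between them respect this order. So $A''$ is a DAG.

Each node of $R_3\setminus\{v\}$ has a parent in $A'$ and contributes its own edge to $G_{A'}$. Replace these $|R_3|-1$ edges by the $|R_3|-1$ edges of the tree $R_3$. A removed edge joins $R_3$ to the image of some $w\in D$. Take a directed path from $v$ to $w$ in $A'$. Its part after the last visit to $R_3$ survives, so the ends of the removed edge are still connected.

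Thus neither the number of edges nor the number of components grows, and the feedback edge number is still at most $b-1$. Adding $e_t$, if $t$ has a parent, gives $\mathrm{fe}(G_{A''})\le b$.

Now the optimality of $A$, together with (3) and (1), gives

$$f(A)\ge f(A'')\ge f(A')+f(B)-f(C)=f(A)+f(B)-f(B').$$

Hence $f(B')\ge f(B)$. There are no ties, so $B'=B$. $\square$

The algorithm tries every set $L$ of at most $9k$ nodes, every choice of parent sets for these nodes, and every $X\subseteq Y\subseteq L$ with $|X|\le k$ such that the parents of $Y$ lie in $L$. For each $v\in L\setminus Y$, it also guesses whether a closed link ends at $v$ and, if so, where it starts. There are $|I|^{O(k)}$ guesses, and each is processed as follows.

**Step 1.** Discard the guess if the frame already creates a thick vertex. Prune the lists, and discard the guess if this removes a guessed parent set.

**Step 2.** Compute $P(u,v)$ for each guessed closed link. Let $A^0$ consist of these paths and the guessed parent sets. Discard the guess if a route does not exist, if some node receives two different parent sets, if $A^0$ has a directed cycle, or if $\mathrm{fe}(G_{A^0})>b$.

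**Step 3.** Let $U_0$ be the set of nodes still without a parent set. Define two matroids on the pairs $(w,S)$ with $w\in U_0$ and $S$ on the pruned list of $w$. The first allows at most one pair for each node. In the second, a pair with $S\ne\emptyset$ stands for an edge from $w$ to the image of $S$. A set of pairs is independent if its edges form a forest after all edges of $G_{A^0}$ are contracted. Use weighted matroid intersection [7] to find a common independent set of size $|U_0|$ and maximum score, and add it to $A^0$.

Independence in the second matroid means that the added edges are new and distinct, and that each is a bridge of the resulting graph. So the feedback edge number does not change. A directed cycle through $w\in U_0$ would give a closed walk that uses the bridge $e_w$ exactly once, which is impossible. Every output is therefore a DAG with $\varphi_j\le k$.

For the guess that comes from $A$, Lemma 4 shows that Step 2 recovers the closed links. By Lemma 3(b), the rest of $A$ is a candidate in Step 3. Hence the best output is optimal. Restricting the whole argument to $X=\emptyset$ handles the feedback edge number. We have proved the following.

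**Theorem 5.** *For every $j\in\{1,2,\ldots,\infty\}$, the problem $\mathrm{Learn}(\varphi_j\le k)$ can be solved in time $|I|^{O(k)}$. The same holds for $\mathrm{Learn}(\mathrm{fe}\le k)$.*

A subclass of a tractable class can be hard, as paths show. Our second algorithm shows that this does not happen for minor-closed classes of bounded dissociation number.

**Theorem 6.** *If $\mathcal C$ is minor-closed and $\delta$ is bounded on $\mathcal C$, then $\mathrm{Learn}(\mathcal C)$ can be solved in polynomial time.*

*Proof.* Let $d$ bound $\delta$ on $\mathcal C$, and let $M_A\in\mathcal C$. Choose $X$ with $|X|\le d$ so that the components of $M_A-X$, called *pieces*, have at most two nodes. For any node, its parents outside $X$ lie in a single piece. Let $Y$ consist of $X$ and the pieces that contain a parent of a node of $X$. Then $|Y|\le 3d$, and $Y$ contains the parents of all its nodes.

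Guess $X$, $Y$ and the DAG on $Y$. It remains to partition $N\setminus Y$ into pieces and to choose, acyclically for each piece, parent sets within that piece and $X$. Every such choice gives a DAG.

The *type* of a piece is its choice of parent sets, up to renaming its own nodes. The number of types is bounded. Up to isomorphism, the moralised graph depends only on the guess and on the vector $z$ that counts the pieces of each type. Removing a piece gives a subgraph, so the vectors that give a graph in $\mathcal C$ form a downward closed set.

By Dickson's lemma, this set is a finite union of boxes $\{z:z_i\le c_i\text{ for all }i\}$, where each $c_i$ is an integer or $\infty$. The boxes depend only on $\mathcal C$ and the isomorphism type of the guess, so they can be built into the algorithm.

For each box, guess the boundedly many pieces whose types have finite bounds. The remaining nodes must be partitioned into singletons and pairs, each using its best choice of an unbounded type. This is a weighted matching problem. $\square$

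### 3.2 Lower Bounds

We need hardness for all minor-closed classes that contain a given family, whatever else they contain. Our approach is to show that if learning in $\mathcal C$ is not NP-hard, then $\mathcal C$ must contain larger and larger graphs. Eventually it contains so many that acyclicity alone makes learning hard.

**Conventions.** In our instances, some nodes *must choose* one of a few listed parent sets. These sets have score $|N|+1$. Some parent sets also carry a *bonus* of 1, and all other scores are 0. Apart from the sets we mention, only the empty set is allowed.

A DAG is *successful* if every node that must choose does so and the DAG collects a required total bonus, which is zero unless stated. This is the same as reaching a threshold score $\theta$. To *force* a copy of a rooted tree, we give each non-root node its parent as the only choice.

By SAT we mean satisfiability with clauses of size 2 or 3 and at most two occurrences of each literal. This problem is NP-hard [22].

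Let $Z$ be a fixed set of vertices. For a graph $H$ containing $Z$, let $H^{(m)}$ be the union of $m$ copies of $H$ that share exactly the vertices of $Z$. We call $H$ *abundant* if $H^{(m)}\in\mathcal C$ for every $m$. A *$Z$-minor* is a minor obtained without deleting vertices of $Z$ or contracting edges incident to them. If $H$ is abundant, then so is every $Z$-minor of every $H^{(m)}$.

In Lemmas 7, 8, 9 and 11, we assume that $\mathcal C$ is minor-closed and that $\mathrm{Learn}(\mathcal C)$ is not NP-hard.

**Lemma 7.** *Let $H$ be a fixed graph containing $Z$. Suppose that a polynomial-time reduction from an NP-hard problem produces instances as above, in which the nodes of $Z$ have no parents, such that*

(a) *for a yes-instance, some successful DAG has an abundant moralised graph, and*

(b) *for a no-instance, the moralised graph of every successful DAG has $H$ as a $Z$-minor.*

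*Then $H$ is abundant.*

*Proof.* Suppose that $H^{(q)}\notin\mathcal C$. Let $s$ be a polynomial upper bound on the score of a DAG in the instance. Take $r=qs+1$ copies of the instance sharing $Z$, and ask for score $r\theta$.

For a yes-instance, (a) gives a solution with moralised graph in $\mathcal C$. For a no-instance, (b) shows that a DAG with moralised graph in $\mathcal C$ is successful in fewer than $q$ copies. Its score is then at most $qs+r(\theta-1)<r\theta$. So $\mathrm{Learn}(\mathcal C)$ is NP-hard, a contradiction. $\square$

For a forest $F$, let $F^\triangle$ be obtained by completing each edge to a triangle with its own new vertex.

**Lemma 8.** *Let $\Phi$ be one of the maps $F\mapsto F$, $F\mapsto F^\triangle$ and $F\mapsto\mathrm{cone}(F)$. Let $Z=\emptyset$ in the first two cases, and let $Z$ consist of the apex $x$ in the third. If $\Phi(P_3)$ is abundant, then $\Phi(F)$ is abundant for every forest $F$.*

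*Proof.* Call $F$ *good* if $\Phi(F)$ is abundant. If $F$ is good, then so is every minor of every $mF$.

We describe reductions with parent sets of size at most one. For the second map, replace each choice $\{u\}$ of a node $v$ by $\{u,v'\}$, where $v'$ is a new node private to $v$. For the third map, replace it by $\{u,x\}$. A DAG with underlying forest $F$ then has moralised graph $\Phi(F)$, except for extra isolated vertices or missing edges from $x$ to isolated vertices of $F$. These exceptions do not affect our uses of Lemma 7.

Let $T$ be a good tree with at least three vertices, and let $a$ be a leaf of $T$.

*Attaching one new leaf to $a$ gives a good tree.* We reduce from SAT. Create a node for each literal and each clause. A clause node must choose one of its literals as its parent. For each variable, force a copy of $T-a$ rooted at the neighbour of $a$. The root must choose one of the two literals of the variable, and we read the chosen literal as false.

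A satisfying assignment gives a forest whose components are copies of $T$ and stars with at most two leaves. This forest is good. If the formula is unsatisfiable, then in every successful DAG some literal is chosen by both a root and a clause. The forest then contains $T$ with a leaf attached to $a$. Lemma 7 proves the claim, and by repetition we may attach a path of any length to $a$.

*Attaching two new leaves to $a$ gives a good tree.* We reduce from directed Hamiltonian path with a given first vertex. Identify that vertex with the root of a forced copy of $T$ rooted at $a$. Every other vertex of the digraph must choose an in-neighbour as its parent. Successful DAGs correspond to spanning arborescences of the digraph.

A Hamiltonian path gives $T$ with a path attached to $a$, which is good. Any other arborescence has a vertex with two children. Contracting the path from $a$ to that vertex gives the required minor, and Lemma 7 applies.

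Starting from $P_3$, the second operation produces all complete binary trees. Every forest is a minor of one of them. $\square$

In the remaining SAT reductions, each literal $\lambda$ that needs two nodes is represented by nodes $\lambda_1$ and $\lambda_2$. Each occurrence of $\lambda$ is assigned to a different one of them, called its *occurrence node*.

**Lemma 9.** *If $\mathcal C$ contains all graphs $mK_3$, then it contains all graphs $W_m+mP_3$. If it contains all graphs $W_m+mP_3$, then it contains $\mathrm{cone}(F)$ for every forest $F$.*

*Proof.* We apply Lemma 7 to three reductions from SAT. In each of them, the literal chosen by a variable node is read as false.

*From triangles to windmills.* Let $Z=\emptyset$. A variable node must choose $\{\lambda_1,\lambda_2\}$ for one of its literals $\lambda$. A clause node $c$ must choose $\{c',o\}$, where $c'$ is private to $c$ and $o$ is an occurrence node of the clause.

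A satisfying assignment gives disjoint triangles and isolated vertices. For an unsatisfiable formula, every successful DAG gives two triangles sharing one vertex, that is, $P_3^\triangle$. So $P_3^\triangle$ is abundant. By Lemma 8, the class contains $(K_{1,m}+mP_3)^\triangle$, which has $W_m+mP_3$ as a subgraph.

*From windmills to paws.* Now let $Z=\{x\}$. The hypothesis says that $\mathrm{cone}(K_2)+P_3$, with apex $x$, is abundant. Let the *paw* be a triangle through $x$ with a leaf attached to one of its other two vertices.

Use one node for each literal. A variable node must choose $\{x,\lambda\}$ for one of its literals, and a clause node must choose $\{\lambda\}$ for one of its literals. A satisfying assignment gives a windmill and disjoint stars with at most two leaves. For an unsatisfiable formula, some literal is chosen by both a variable and a clause, which creates a paw. So the paw is abundant.

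*From paws to cones.* Use the following choices, and require a bonus equal to the number of clauses.

- Clause nodes have no parents.
- A variable node $t$ must choose $\{x,\lambda_1\}$ for one of its literals $\lambda$.
- An occurrence node of a clause $c$ may take $\{x,c\}$, which carries a bonus.
- Each node $\lambda_1$ must choose either $\{\lambda_2\}$ or its bonus set, if it has one.

Given a satisfying assignment, let one true occurrence in each clause take its bonus. Let all other nodes $\lambda_1$ choose $\{\lambda_2\}$. Each component of $M_A-x$, together with $x$, is then a $Z$-minor of the paw. So $M_A$ is abundant.

Conversely, suppose that the moralised graph of a successful DAG has no $P_3$ whose vertices are all adjacent to $x$. Then no clause node has two children, so each has exactly one. Suppose that $t$ chooses $\{x,\lambda_1\}$. Then $\lambda_1$ cannot take a bonus set $\{x,c\}$, because of the path $t,\lambda_1,c$. It therefore chooses $\{\lambda_2\}$. Now $\lambda_2$ cannot take a bonus either, because of the path $t,\lambda_1,\lambda_2$. So the child of each clause node belongs to a true literal, and the formula is satisfiable.

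Hence $\mathrm{cone}(P_3)$ is abundant, and Lemma 8 completes the proof. $\square$

The next reduction encodes an assignment as a path, as in the hardness proof for paths avoiding forbidden pairs [9].

**Theorem 10.** *Let $\mathcal C$ be minor-closed. In each of the following cases, $\mathrm{Learn}(\mathcal C)$ is NP-hard, even with polynomially bounded scores and parent sets of size at most 2:*

(a) *$\mathcal C$ contains $mP_3$ for every $m$, but does not contain all forests;*

(b) *$\mathcal C$ contains $mK_3$ for every $m$;*

(c) *$\mathcal C$ contains $W_m+mP_3$ for every $m$.*

*Proof.* Suppose that the restricted problem is not NP-hard. The reductions in Lemmas 8 and 9 respect the restriction, so both lemmas apply. Case (a) contradicts Lemma 8. In cases (b) and (c), Lemma 9 shows that $\mathcal C$ contains the cone of every forest. We reduce SAT to learning in any such class.

For a formula with $n$ variables, create nodes $x,s_0,\ldots,s_n$, and nodes $\lambda_1,\lambda_2$ for each literal $\lambda$. Order the occurrence nodes of each clause cyclically. The bonus set of an occurrence node consists of $x$ and its cyclic predecessor. The bonus set of an unassigned node $\lambda_1$ or $\lambda_2$ is $\{x\}$. The choices are as follows.

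- The node $x$ must choose $\{s_n\}$.
- For $i\ge1$, the node $s_i$ must choose $\{\lambda_2\}$ for a literal $\lambda$ of variable $i$.
- For each literal $\lambda$ of variable $i$, the node $\lambda_2$ must choose $\{\lambda_1\}$ or its bonus set, and $\lambda_1$ must choose $\{s_{i-1}\}$ or its bonus set.

The required bonus is $2n$. Every node has at most one parent other than $x$. Hence $M_A-x$ is a forest, and $M_A\in\mathcal C$, for every DAG $A$. We show that the formula is satisfiable if and only if there is a successful DAG.

($\Rightarrow$) Route a path from $s_0$ to $x$ through the nodes of the true literals, and let the other $2n$ literal nodes take their bonus sets. The cyclic order of each clause contains a node of the path, so no directed cycle arises.

($\Leftarrow$) An ancestor of $x$ cannot take a bonus set. The ancestors of $x$ therefore form a path through both nodes of one literal of each variable. Make these literals true. All other $2n$ literal nodes must take their bonus sets. A clause with no true literal would then form a directed cycle. $\square$

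We need one more reduction to compare a parameter with $\varphi_j$. For a rooted tree $T$, let $Z\circ T$ consist of $T$, a clique on $Z$, and all edges between $Z$ and the root.

**Lemma 11.** *If $(Z\circ K_1)+F$ is abundant for every forest $F$, then so is $(Z\circ T)+F$ for every rooted tree $T$ and every forest $F$.*

*Proof.* Suppose that the claim holds for $T$ and all forests. Let $T'$ be $T$ with a new leaf at a vertex $a$, and fix $F$. We reduce from vertex cover, with a graph on $n$ vertices and a bound $k$.

Force a copy of $F$. For each vertex, force a copy of $T$ whose root may take the parent set $Z$ for a bonus. For each edge, create a node that must choose the copy of $a$ belonging to one of its ends. The required bonus is $n-k$.

Given a vertex cover of size at most $k$, attach the edge nodes to the copies of the cover and let all other roots take the bonus. The moralised graph is abundant by the induction hypothesis. If there is no such cover, then in every successful DAG some edge node is attached to a copy whose root takes the bonus. The moralised graph then contains $(Z\circ T')+F$, and Lemma 7 applies. $\square$

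## 4 Classification

The following lemma shows that the algorithms and the lower bounds meet.

**Lemma 12.** *There is a function $g$ with the following property. If $G$ has no $mK_3$ minor and $\varphi(G)>g(m)$, then $G$ has a $W_m$ minor. If in addition $\delta(G)>3(m+1)$, then $G$ has a $W_m+mP_3$ minor.*

*Proof.* An *$X$-path* is a path in $G-X$ with two distinct ends, both of which have a neighbour in $X$. Suppose first that, for every $X$, there are at most $4m|X|^2$ disjoint $X$-paths. We bound $\varphi(G)$.

The graph has no $m$ disjoint cycles. By the Erdős–Pósa theorem [6], there is a set $X$, of size bounded in terms of $m$, such that $G-X$ is a forest. In a forest, a family of subtrees with at most $r$ pairwise disjoint members can be hit by $r$ vertices. So some set $S\subseteq V(G)\setminus X$ with $|S|\le4m|X|^2$ meets all $X$-paths. Put $X'=X\cup S$.

A component of $G-X'$ has at most one vertex with a neighbour in $X$. Since $G-X$ is a forest, the component has at most $|S|$ vertices with a neighbour in $S$. A component with $r\ge1$ vertices adjacent to $X'$ contributes $r-1$ to $\mathrm{fe}(G/X')$, and it contains an $X'$-path if $r\ge2$. Thus

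$$\varphi(G)\le |X'|+4m|X'|^2|S|.$$

Let $g(m)$ be an upper bound on the right-hand side.

If $\varphi(G)>g(m)$, then some $X$ has more than $4m|X|^2$ disjoint $X$-paths. So there are $x,y\in X$, possibly equal, and $4m+1$ of these paths with one end adjacent to $x$ and the other adjacent to $y$. Any $m+1$ of them give a $W_m$ minor: contract one path together with $x$ and $y$ to a single vertex, and contract each of the others to an edge.

If also $\delta(G)>3(m+1)$, then $G$ contains $m+2$ disjoint copies of $P_3$. Choose $m$ of them that avoid $x$ and $y$. They meet at most $3m$ of our paths, so $m+1$ paths remain for the windmill. $\square$

Let $\mu=\min\{\varphi,\delta\}$. This parameter is minor-monotone. It is tractable, because we can run the algorithms of Theorems 5 and 6 and keep the better network.

**Theorem 13.** *Let $\mathcal C$ be a minor-closed class.*

(a) *If $\mathcal C$ contains all graphs $mK_3$ or all graphs $W_m+mP_3$, then learning is NP-hard in $\mathcal C$ and in every minor-closed class containing $\mathcal C$.*

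(b) *Otherwise $\mathcal C\subseteq\{G:\mu(G)\le k\}$ for some $k$, and learning in this larger class takes polynomial time.*

(c) *If $\mathcal C$ does not contain all forests, then $\mathrm{Learn}(\mathcal C)$ is solvable in polynomial time when $\delta$ is bounded on $\mathcal C$, and is NP-hard otherwise.*

*In particular, unless* P = NP, *for every tractable minor-monotone parameter $p$ there is a function $h$ such that $\mu(G)\le h(p(G))$ for all $G$.*

*Proof.* Part (a) is Theorem 10. In (b), there is an $m$ such that $\mathcal C$ contains neither $mK_3$ nor $W_m+mP_3$. Lemma 12 then gives $\mu\le\max\{g(m),3(m+1)\}$ on $\mathcal C$. Part (c) follows from Theorems 6 and 10(a), because a minor-closed class with unbounded $\delta$ contains all graphs $mP_3$. For the last claim, apply (a) and (b) to the classes $\{G:p(G)\le k\}$. $\square$

For stable parameters we obtain a complete list.

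**Theorem 14.** *Let $p$ be a stable minor-monotone parameter. Then one of the following holds:*

(a) *$\delta$ is bounded by a function of $p$, and $p$ is tractable;*

(b) *$p$ is equivalent to one of the tractable parameters $\varphi_1,\varphi_2,\ldots,\varphi_\infty$;*

(c) *$\mathrm{Learn}(p\le k)$ is NP-hard for all sufficiently large $k$.*

*Hence, unless* P = NP, *$p$ is equivalent to a tractable minor-monotone parameter if and only if (a) or (b) holds.*

*Proof.* Write $\mathcal C_k=\{G:p(G)\le k\}$. If $p$ is unbounded on the graphs $mP_3$, then $\delta$ is bounded on each $\mathcal C_k$, and Theorem 6 gives (a). So assume that $p$ is bounded on these graphs and that (c) fails. Then every class on which $p$ is bounded lies in some $\mathcal C_k$ whose learning problem is not NP-hard.

By Theorem 10(a), $p$ is bounded on forests. By Theorem 10(b), it is unbounded on the graphs $mK_3$. By stability and Theorem 10(c), it is unbounded on windmills. Let $j\ge1$ be the supremum of the integers $i$ such that $p$ is bounded on $\{K_{i,m}:m\ge1\}$. We show that $p$ is equivalent to $\varphi_j$.

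*Bounded $p$ implies bounded $\varphi_j$.* By Lemma 12, $\varphi$ is bounded on $\mathcal C_k$. This suffices if $j=\infty$. Otherwise $\mathcal C_k$ excludes some $K_{j+1,m}$. For $G\in\mathcal C_k$, a set $X$ attaining $\varphi(G)$ then has at most $m2^{|X|}$ thick vertices. So $\psi_j(G,X)$ is bounded, and Lemma 1 applies.

*Bounded $\varphi_j$ implies bounded $p$.* Fix $k\ge1$ and let $|Z|=\min\{j,k\}$. By stability, $p$ is bounded on the graphs $(Z\circ K_1)^{(m)}+F$, over all $m$ and all forests $F$. By Lemma 11, it is bounded on the graphs $(Z\circ T)^{(m)}$, over all $m$ and all rooted trees $T$.

Let $\varphi_j(G)\le k$, witnessed by a set $X$ with no thick vertices. Delete the edges inside $X$ and the edges that map to a minimum feedback edge set of $G/X$. This removes at most $2k^2$ edges. Each remaining component outside $X$ is a tree with at most one vertex adjacent to $X$, and that vertex has at most $|Z|$ neighbours there.

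Group these trees by their neighbourhood in $X$. There are at most $2^k$ groups. Each group, together with its neighbourhood, is a subgraph of some $(Z\circ T)^{(m)}$. We can rebuild $G$ from these graphs and the vertices of $X$ by a bounded number of disjoint unions, edge additions and vertex identifications. An identification is an edge addition followed by a contraction. So $p(G)$ is bounded in terms of $k$, which proves (b).

The final claim follows because stability and conditions (a) and (b) are preserved when $p$ is replaced by an equivalent minor-monotone parameter. $\square$

The parameters in (b) are pairwise inequivalent. For finite $j$, we have $\varphi_j(K_{j,m})\le j$. In $K_{j+1,m}$, however, a small set $X$ either contains the small side and leaves many thick vertices, or leaves a large $K_{2,m'}$ in the quotient. The first parameter $\varphi_1$ is equivalent to $\mathrm{fe}$, because for $j=1$ a set $X$ with no thick vertices satisfies $\mathrm{fe}(G)\le\mathrm{fe}(G/X)+\binom{|X|}{2}$.

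## 5 Discussion

Trees and networks of bounded vertex cover number are two cases of one tractable family. A network of small fusion number may have a dense centre, arbitrarily many nodes that depend on several central nodes, arbitrary trees below them, and a few further cycles of any length. The matching structure permitted by the dissociation number cannot be added to this family: a windmill next to disjoint three-vertex paths already makes learning hard.

The hardness for feedback vertex number 1 may seem to conflict with tree-augmented naive Bayes classifiers [8]. Their moralised graphs are cones of trees, and they can be learned in polynomial time. The difference is that their apex has no parents, whereas the reduction in Theorem 10 gives it one.

Some questions remain. Theorem 14 classifies parameters up to equivalence. We do not decide the complexity of each individual class that contains all forests and has bounded $\mu$. As in [12, 16], our lower bounds use arbitrary local scores, and it would be useful to prove them for a specific statistical score.

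Finally, the degree of our polynomial grows with $k$. For the vertex cover and feedback edge numbers this is unavoidable unless FPT = W[1] [12, 16]. Korhonen and Parviainen also asked for a parameter with a fixed-parameter learning algorithm under bounded parent set size. We leave this open, but Theorems 10 and 13 show that, unless P = NP, any minor-monotone candidate must bound $\mu$.
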